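# Towards the Exact Minimax Error of K-Asynchronous Federated Learning with Unbounded Staleness on Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In $K$-asynchronous federated learning (FL), the server proceeds as soon as $K$ of its $P$ clients have reported. The reports are stale, and on non-IID data they over-represent the fast clients. Existing theory identifies the best achievable error only up to constant factors. This paper proposes a windowed method, WinKAFL, whose windows and weights come from a backward recursion over the arrival schedule. We study non-convex objectives that satisfy the descent inequality, with no bound on staleness. On every schedule and at every horizon, the value of the recursion *equals* the minimax error over all randomized algorithms in two cases: non-IID data with exact local gradients, and IID data with noisy gradients. When both effects are present, it is within a factor 3 of the minimax error, or 12 if the noise grows with the gradient. For noise of bounded variance and clients with long-run reporting frequencies, we also determine the exact error floor and the exact coefficient of the leading decaying term.

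## 1 Introduction

Training data are increasingly held by phones, hospitals and other parties that cannot pool them. Federated learning (FL) [1] leaves the data in place and exchanges gradients or models with a server. A server that waits for every client runs at the speed of the slowest one. In $K$-asynchronous FL ($K$-async FL) [2], it waits for only $K$ of the $P$ clients, while the others keep computing.

This protocol creates two difficulties. Gradients arrive after the model has changed, and fast clients contribute more than their share. Zhou et al. [3] observed that the usual remedies conflict: suppressing stale gradients also suppresses the slow clients whose data are needed. They proposed the weighted method WKAFL. With $J$ rounds and gradient dissimilarity $G$, their main result is the rate
$$\mathcal O\big(1/\sqrt{KJ}+1/J+G^2\big)$$
under bounded staleness, where the non-vanishing term is $2G^2$ [3, Thm. 5.1, Rem. 5.2]. For unbounded staleness they state $\mathcal O(1/\sqrt J+C)$ with a constant $C$. That result additionally assumes that the server's gradient estimate stays close to the true gradient [3, Thm. 5.3, Rem. 5.4].

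Later work removed the staleness bound while keeping an $\mathcal O(G^2)$ term [4]. Time complexities that are optimal up to constants are also known for identical clients and for arbitrarily different clients [5], [6]. These results do not give the value of the best achievable error. In particular, a characterization up to constants neither locates an error floor nor says how fast the floor can be approached. Our contributions are the following.

1. We define a number $\varepsilon^*$ by a recursion over the schedule and show that WinKAFL attains it. We prove that $\varepsilon^*$ is exactly the minimax error for noiseless non-IID problems and for noisy IID problems, and is within a small explicit factor of it in general (Theorem 5.1). On cyclic schedules, the exact price of staleness is of order $J^{-3/4}$ (Corollary 5.2).
2. For an unknown schedule with unbounded staleness, we prove the bound $G^2+2\sigma\sqrt B+(\sqrt P+\sqrt M)^2B$. Here $B=(2L\Delta-G^2)/(KJ)$, $L$ bounds the curvature, $\Delta$ bounds the initial gap, and $\sigma,M$ describe the noise. When $P\ge2K$ and $G>0$, neither of the first two coefficients can be improved (Theorem 5.3).
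3. When more than half of the clients report with long-run frequencies, we determine the error up to $o(J^{-1/2})$ for noise of bounded variance (Theorem 5.5). The floor disappears if all clients report.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes WinKAFL, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

We group earlier results by the difficulty they address.

### 2.1 Non-IID Data

Unequal participation biases the average of the received gradients. One remedy is to store the latest gradient of every client [7], [8], which requires every client to keep reporting. If clients may stay absent, an error floor is unavoidable, and its order has been studied in [9], [10].

We determine the floor in the $K$-async model with its constant, together with the next term.

### 2.2 Staleness

Delay-adaptive learning rates replace the maximal staleness by the average staleness or the number of clients [4], [11]. With $N$ received gradients, Mishchenko et al. [4] obtain $\mathcal O(L\Delta P/N+\sigma\sqrt{L\Delta/N}+G^2)$ under arbitrary delays. For IID data, Attia et al. [12] obtain bounds in terms of delay quantiles by batching fresh gradients. Erickson and Johansson [13] remove the dependence on the maximal delay by clipping.

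WinKAFL also batches fresh gradients, an idea we take from [5], [12]. We show that on IID data the best choice of batches leaves no room for improvement under our assumptions.

### 2.3 Interplay of Non-IID Data and Staleness

The closest results are those of Tyurin and Richtárik [5] and Tyurin [6]. They show that Rennala SGD is optimal for identical clients and Malenia SGD for arbitrarily different clients. Optimality there holds up to constants, among zero-respecting algorithms, in a model where computations may be interrupted. Asynchronous methods with comparable guarantees appear in [14], [15]. On strongly convex quadratics, Tyurin [16] shows that similarity of the clients does not improve the order of Malenia's noise term at high accuracy. Theorem 5.5(i) is a non-convex counterpart with the exact constant.

Exact complexities are known in smooth convex minimization [17], but we know of none for asynchronous non-convex learning. Our upper bounds use the random output rule of [18] and a standard inequality for biased gradients [19]. Our lower bound uses random rotations as in [20] and random masking of coordinates as in [21]. The reduction to one dimension in Appendix B follows Donoho's hardest one-dimensional subproblem [22]. The new ingredients are the recursion and a hard instance that tracks every path through the schedule, with client-dependent gradients and without losing a constant.

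## 3 Preliminary

### 3.1 Stochastic Optimization

Client $i$ holds a continuously differentiable function $F_i:\mathbb R^d\to\mathbb R$, and
$$F=\frac1P\sum_{i=1}^PF_i .$$
Starting from the origin, the server seeks a point $\hat w$ with small error $\mathbb E\|\nabla F(\hat w)\|^2$.

### 3.2 Problem Framework

A *schedule* is a sequence of sets $S_1,\dots,S_J\subseteq\{1,\dots,P\}$ of size $K$, fixed independently of the data and the algorithm. In round $0$ each client receives a point. In round $t\ge1$, each client in $S_t$ uploads a stochastic gradient at the last point it received, and the server then sends these clients new points. We call one such computation a *job*. In total $N=KJ$ jobs are completed. A client may be arbitrarily late or never report.

For $s\le t$, let $n_i(s,t)$ count the jobs of client $i$ that are dispatched in round $s$ or later and arrive by round $t$. These are the *fresh* jobs of the *window* $(s,t)$. Write $n=(n_i)_i$ and $|n|=\sum_in_i$. At most $P-K$ older jobs are outstanding after round $s$, so
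$$|n(s,t)|\ge K(t-s)-(P-K).\tag{1}$$
A *path* is a sequence $0=t_0<\dots<t_k\le J$ with $k\ge0$. Its windows have disjoint sets of fresh jobs.

### 3.3 Definitions and Assumptions

Let $L,\Delta>0$ and $G,\sigma,M\ge0$.

**Assumption 3.1 (Descent Inequality).** *We have $F(0)-\inf F\le\Delta$ and, for all $w,w'$,*
$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac L2\|w'-w\|^2 .$$

Order the jobs by arrival, breaking ties by client index. Let $g$ be the result of a job of client $i$ at $w$. It may depend on $w$, on the earlier jobs and on the clients' own randomness. Let $\mathcal F$ be generated by the server's random seed and all earlier results.

**Assumption 3.2 (Unbiased Local Gradients).** $\mathbb E[g\mid\mathcal F]=\nabla F_i(w)$.

**Assumption 3.3 (Variance and Dissimilarity).** *We have*
$$\mathbb E[\|g-\nabla F_i(w)\|^2\mid\mathcal F]\le\sigma^2+M\|\nabla F_i(w)\|^2,$$
*and $\|\nabla F_i-\nabla F\|\le G$ everywhere, for every $i$.*

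These are the three standing assumptions of [3], with the mini-batch size absorbed into $\sigma^2$ and $M$ and a sign misprint in the first corrected. The proofs in [3] also use Lipschitz continuity of the gradients, which we do not assume.

**Definition 3.1 (Minimax error).** *An algorithm chooses each dispatched point and its output as measurable functions of a random seed and the gradients received so far. It may know the schedule and the parameters. For a given schedule,*
$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\hat w)\|^2,$$
*where the instances satisfy Assumptions 3.1–3.3 on $\mathbb R^d$.*

**Definition 3.2 (Profile and gain).** *A profile is a tuple of vectors $\mathbf u=(u_1,\dots,u_P)$ with mean $\bar u$ and $\|u_i-\bar u\|\le G$ for all $i$. Its level is $\|\bar u\|^2$. For counts $n$ and weights $a\in\mathbb R^P$ that vanish where $n_i=0$, put*
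$$\ell(\mathbf u;n,a)=\|\bar u\|^2-\Big\|\bar u-\sum_ia_iu_i\Big\|^2-\sum_{i:n_i>0}\frac{a_i^2(\sigma^2+M\|u_i\|^2)}{n_i}.\tag{2}$$
*The gain is $\Gamma(\mathbf u;n)=\max_a\ell(\mathbf u;n,a)\in[0,\|\bar u\|^2]$.*

These quantities depend only on the Gram matrix of $\mathbf u$, so we may take $u_i\in\mathbb R^P$.

## 4 Windowed K-async FL with Optimized Weights

### 4.1 Motivation

Suppose that one of two clients reports much more often than the other. If the server updates frequently and uses only fresh gradients, it hears from the fast client alone, and its direction may be wrong by $G$. If it holds the model until both clients have reported, it can remove the bias but makes few updates. This is the conflict described in [3]. The gain (2) measures both choices in one unit, the guaranteed decrease of $2LF$.

### 4.2 Basic Idea of WinKAFL

Suppose the squared gradient norm is still $\varepsilon$ in round $s$. An adversary fixes the local gradients at the current model, and the server chooses when to close the window. The total gain of this game is given by $W_J(\varepsilon)=0$ and
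$$W_s(\varepsilon)=\min_{\mathbf u\text{ of level }\varepsilon}\ \max_{s<t\le J}\big\{\Gamma(\mathbf u;n(s,t))+W_t(\varepsilon)\big\}.\tag{3}$$
The minimum is attained because $\Gamma$ is lower semicontinuous. By a Schur complement, each step of (3) is a semidefinite program in a $P\times P$ Gram matrix.

The decrease available in total is $2L\Delta$. A final point with squared gradient norm $\varepsilon$ leaves at least $\varepsilon$ of it unused. We therefore define
$$\varepsilon^*=\sup\{\varepsilon>0:\ \varepsilon+W_0(\varepsilon)\le2L\Delta\}.\tag{4}$$
The set is nonempty because $W_0(\varepsilon)\le J\varepsilon$.

### 4.3 Detailed Descriptions

The clients follow Section 3.2. The server follows a *plan*, which consists of a path $t_0,\dots,t_k$ and one weight vector $a^l$ per window.

**Algorithm 1 (WinKAFL, server).** *Input:* a plan and an index $l^*\in\{0,\dots,k\}$.

1. Send $x_0=0$ to all clients.
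2. For $l=0,\dots,k-1$:
   - In rounds $t_l+1,\dots,t_{l+1}$, keep the fresh gradients and discard the others.
   - Before round $t_{l+1}$, answer every reporting client with $x_l$.
   - In round $t_{l+1}$, let $\bar g_i$ be the mean of the kept gradients of client $i$. Set $x_{l+1}=x_l-\frac1L\sum_ia_i^l\bar g_i$ and answer with $x_{l+1}$.
3. Return $\hat w=x_{l^*}$.

In Theorem 5.1, the plan and $l^*$ are drawn at random using (3), which requires the schedule in advance. The plans in Theorems 5.3 and 5.5 use windows of fixed length and need no knowledge of individual future arrivals.

## 5 Analysis

The analysis has three steps.

- **Step 1.** The descent inequality bounds the sum of the gains by $2L\Delta$. The minimax theorem turns (3) into a random plan with error arbitrarily close to $\varepsilon^*$.
- **Step 2.** For the lower bound, we subtract a maximum of affine functions from a quadratic. The affine functions are indexed by paths. Each round has its own hidden directions, and the noise reveals them at a controlled rate.
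- **Step 3.** We choose the hidden directions so that the amount revealed in a window matches its gain.

**Theorem 5.1 (Every Schedule).** *For every schedule and every $\varepsilon>\varepsilon^*$, WinKAFL with a suitable random plan has error at most $\varepsilon$. Moreover:*

1. *If $\sigma=M=0$, then $\mathcal E=\varepsilon^*$ for every $G$.*
2. *If $G=0$, then $\mathcal E=\varepsilon^*$ for all $\sigma$ and $M$.*
3. *In all cases $\varepsilon^*/12\le\mathcal E\le\varepsilon^*$. If $M=0$, then $\mathcal E\ge\varepsilon^*/3$.*

*Proof.* Appendix A proves the upper bound and Appendix B the lower bounds. ∎

In the first two cases, a schedule matters only through its counts of fresh jobs. No rule for selecting, clipping or reweighting stale gradients has a smaller worst-case error than WinKAFL. Exactness also reveals terms that are invisible up to constants.

**Corollary 5.2 (Price of Staleness).** *Let $G=0$. Then $\mathcal E$ is the unique positive solution of*
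$$\varepsilon+\max_{\text{paths}}\sum_{l:\,m_l>0}\frac{m_l\,\varepsilon^2}{(m_l+M)\varepsilon+\sigma^2}=2L\Delta,\qquad m_l=|n(t_l,t_{l+1})| .$$
*Suppose also that $\sigma>0$ and that $P/K$ disjoint groups of clients report cyclically. Then, as $J\to\infty$,*
$$\mathcal E=\sigma\Big(\frac{2L\Delta}{KJ}\Big)^{1/2}+\sqrt{(P-K)\sigma}\,\Big(\frac{2L\Delta}{KJ}\Big)^{3/4}+\mathcal O(1/J).$$

*Proof.* The calculation is in Appendix C. ∎

The next theorem is the direct counterpart of the two theorems in [3].

**Theorem 5.3 (Unknown Schedule).** *Let $G^2<2L\Delta$ and $B=(2L\Delta-G^2)/(KJ)$. WinKAFL with a window length and learning rate that do not depend on the schedule satisfies, on every schedule,*
$$\mathbb E\|\nabla F(\hat w)\|^2\le G^2+2\sigma\sqrt B+(\sqrt P+\sqrt M)^2B.\tag{5}$$
*If $G>0$, then on every schedule in which at most $P/2$ clients report,*
$$\mathcal E\ge G^2+2\sigma\sqrt B-\frac{4\sigma^2}{KJ}-\frac{\sigma^2B}{G^2}.\tag{6}$$

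*Proof.* Both bounds are proved in Appendix D. ∎

**Remark 5.4.** Bound (5) holds for every $J$, keeps the speedup in $K$ under unbounded staleness, and needs no hypothesis on the trajectory. For $P\ge2K$ and $G>0$, the worst error over all schedules is $G^2+2\sigma\sqrt B+\mathcal O(1/J)$. If $G^2\ge2L\Delta$, the origin already has error at most $G^2$.

When more than half of the clients report, the floor is lower. Call an infinite schedule *regular* if clients $p+1,\dots,P$ never report and there are $\pi_1,\dots,\pi_p>0$ with
$$\liminf_{h\to\infty}\ \limsup_{k\to\infty}\ \frac1k\sum_{l<k}\sum_{i\le p}\Big|\frac{n_i(lh,(l+1)h)}h-\pi_i\Big|=0.\tag{7}$$

After relabeling the clients, almost every realization of a stationary ergodic schedule is regular. Indeed, a client's fresh count differs from its number of reports by at most one. By the ergodic theorem, the inner limit exists and its expectation tends to zero as $h\to\infty$. Fatou's lemma then gives (7). The staleness of such a schedule may have infinite variance.

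**Theorem 5.5 (Regular Schedule).** *Let $P\ge2$ and $G,\sigma>0$, and fix a regular schedule with $p>P/2$. Put*
$$\beta=\frac{P-p}p,\qquad Q=\frac1{p^2}\sum_{i\le p}\frac1{\pi_i}.$$
*The following hold as $J\to\infty$.*

*(i) If $p=P$, then*
$$\mathcal E=(1+o(1))\sqrt{2L\Delta(\sigma^2+MG^2)Q/J}.$$

*(ii) If $p<P$, $M=0$ and $\beta^2G^2<2L\Delta$, then*
$$\mathcal E=\beta^2G^2+(2+o(1))\,\sigma\sqrt{(2L\Delta-\beta^2G^2)Q/J}.$$

*Proof.* The proof is in Appendix E. ∎

**Remark 5.6.** Since $\sum_i\pi_i=K$, we have $Q\ge1/K$, with equality exactly when the frequencies are equal. With all clients reporting, unequal speeds therefore cost the factor $\sqrt{KQ}$ and cause no floor. For $P\ge3$, one absent client creates the floor $G^2/(P-1)^2$.

**Remark 5.7 (Scope).** The upper bounds hold in particular when $\nabla F$ is $L$-Lipschitz. The hard functions are infinitely differentiable but have large negative curvature, so we do not claim the lower bounds for that smaller class. Part 2 of Theorem 5.1 and Corollary 5.2 use noise whose conditional law depends on the past, as Assumptions 3.2 and 3.3 permit. All other lower bounds also hold with independent samples.

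## 6 Conclusion

We reduced the trade-off between staleness and non-IID data in $K$-async FL to a recursion over windows. Its value is the exact minimax error on every schedule when either the noise or the dissimilarity vanishes. When both are present, we obtained exact floors and leading coefficients in the cases covered by Theorems 5.3 and 5.5. At a finite horizon, a factor of at most 3 (12 if $M>0$) remains between our bounds in that case, and we do not know whether $\varepsilon^*$ is then exact.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar, "Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD," AISTATS, 2018.

[3] Z. Zhou, Y. Li, X. Ren, and S. Yang, "Towards efficient and stable K-asynchronous federated learning with unbounded stale gradients on non-IID data," arXiv:2203.01214.

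[4] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," NeurIPS, 2022.

[5] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," NeurIPS, 2023.

[6] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929.

[7] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," arXiv:2106.04159.

[8] X. Wang, Y. Sun, H.-T. Wai, and J. Zhang, "Dual-delayed asynchronous SGD for arbitrarily heterogeneous data," arXiv:2405.16966.

[9] H. Yang, X. Zhang, P. Khanduri, and J. Liu, "Anarchic federated learning," ICML, 2022.

[10] L. Su, M. Xiang, J. Xu, and P. Yang, "Federated learning in the presence of adversarial client unavailability," arXiv:2305.19971.

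[11] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," arXiv:2206.08307.

[12] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503.

[13] S. Erickson and M. Johansson, "Clipping makes distributed and federated asynchronous SGD robust to stragglers," arXiv:2606.13287.

[14] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860.

[15] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434.

[16] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483.

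[17] Y. Drori, "The exact information-based complexity of smooth convex minimization," *J. Complexity*, vol. 39, 2017.

[18] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[19] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

[20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[21] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[22] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

## Appendix A: Proof of the Upper Bound in Theorem 5.1

We need two lemmas.

**Lemma A.1.** *For a fixed plan, let $\mathbf u^l=(\nabla F_i(x_l))_i$. Then*
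$$\sum_{l<k}\mathbb E\,\ell\big(\mathbf u^l;n(t_l,t_{l+1}),a^l\big)+\mathbb E\|\nabla F(x_k)\|^2\le2L\Delta .\tag{8}$$

*Proof.* Assumption 3.1 with $w'=w-\nabla F(w)/L$ gives
$$\|\nabla F(w)\|^2\le2L(F(w)-\inf F).\tag{9}$$
With $g=\sum_ia_i^l\bar g_i$, it also gives
$$2L(F(x_l)-F(x_{l+1}))\ge\|\bar u^l\|^2-\|\bar u^l-g\|^2 .$$
All kept gradients are evaluated at $x_l$, and their errors are martingale differences. Given the history through round $t_l$, the right side therefore has expectation at least $\ell(\mathbf u^l;n(t_l,t_{l+1}),a^l)$. All expectations are finite by induction, using (9). Sum over $l$ and apply (9) at $x_k$. ∎

A *move* from round $s$ is a pair $(t,a)$, where $s<t\le J$ and $a$ is a weight vector for $n(s,t)$. Fix $\varepsilon>0$ and write $W_s=W_s(\varepsilon)$.

**Lemma A.2.** *For $\delta>0$ and $s<J$, there are a finitely supported law $\nu_s$ on moves and a number $\mu_s\ge0$ such that every profile, of any level, satisfies*
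$$\mathbb E_{(t,a)\sim\nu_s}\big[\ell(\mathbf u;n(s,t),a)+W_t\big]\ge W_s-\delta+\mu_s(\|\bar u\|^2-\varepsilon).\tag{10}$$

*Proof.* Since $\Gamma\ge0$, the sequence $W_s$ is nonincreasing. If $W_s-\delta\le W_{s+1}$, take the move $(s+1,0)$ and $\mu_s=0$.

Otherwise, identify profiles with their Gram matrices. These form a convex set, on which the level and the payoff $\ell+W_t$ of each move are affine. The set $\mathcal C_z$ of profiles of level $z\ge0$ is nonempty, convex and compact.

By (3), at each point of $\mathcal C_\varepsilon$ some move has payoff greater than $W_s-\delta$. By compactness, finitely many moves suffice. The minimax theorem gives a mixture $\nu_s$ of them whose expected payoff $\lambda$ is at least $W_s-\delta$ on $\mathcal C_\varepsilon$.

The function $\varphi(z)=\min_{\mathcal C_z}\lambda$ is finite and convex on $[0,\infty)$. The zero profile shows that $\varphi(0)\le W_{s+1}<\varphi(\varepsilon)$. Hence any subgradient $\mu_s$ of $\varphi$ at $\varepsilon$ is positive, and the subgradient inequality gives (10). ∎

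*Proof of the upper bound.* Let $\varepsilon>\varepsilon^*$. Choose $\delta>0$ with $\varepsilon+W_0-J\delta\ge2L\Delta$. Generate a plan by drawing $(t_{l+1},a^l)$ from $\nu_{t_l}$ until $t_k=J$, and put $\mu_J=1$.

Given the first $l$ moves, the next move is independent of $x_l$. We may therefore average (8) over the plan and insert (10). The terms $W_{t_l}-W_{t_{l+1}}$ telescope, leaving
$$\mathbb E\sum_{l=0}^k\mu_{t_l}\big(\|\nabla F(x_l)\|^2-\varepsilon\big)\le2L\Delta-W_0+J\delta-\varepsilon\le0 .$$
Now draw the pair (plan, $l^*$) with probability proportional to $\Pr(\text{plan})\,\mu_{t_{l^*}}$. The last inequality says that WinKAFL with this input has error at most $\varepsilon$. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 5.1

All lower bounds in the paper follow from one lemma. Fix $\varepsilon>0$ and $G_0\in[0,G]$, with $G_0=0$ if $P=1$. A *design* consists of a profile in $\mathbb R^P$ of level $\varepsilon$, with coordinates $u_{ir}$, and numbers $v_{ir}\ge0$ such that
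$$\|u_i-\bar u\|^2\le G^2-G_0^2,\qquad\sum_rv_{ir}\le\sigma^2+MG_0^2+M\sum_r\underline u_{ir}^2 .$$
Here $\underline u_{ir}$ is the distance from $0$ to the segment between $u_{ir}$ and $\bar u_r$. The number $v_{ir}$ is the variance that client $i$ spends on hiding coordinate $r$. Define the *information* and the *revealed amount* by
$$I_r(n)=\sum_{i:n_i>0}\frac{n_iu_{ir}^2}{v_{ir}},\qquad\widetilde\Gamma(n)=\sum_r\bar u_r^2\,\frac{I_r(n)}{1+I_r(n)} .$$
We use the conventions $0/0=0$, $x/0=\infty$ for $x>0$, and $\infty/(1+\infty)=1$. In applications, $G_0=0$ unless stated otherwise.

**Lemma B.1.** *Assign to each round $s<J$ a design, with common $\varepsilon$ and $G_0$. Suppose that every path satisfies*
$$\varepsilon+\sum_{l<k}\widetilde\Gamma^{\,t_l}\big(n(t_l,t_{l+1})\big)\le2L\Delta,\tag{11}$$
*where the superscript indicates the design. Then $\mathcal E\ge\varepsilon$. If (11) holds with $\min\{1,I_r\}$ in place of $I_r/(1+I_r)$, the conclusion holds even with independent samples.*

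*Proof.* **Step 0: reductions.** The substitution $F_i(w)\mapsto F_i(Lw)/L$ reduces the claim to $L=1$.

We may also assume $G_0=0$. To see this, take a hard instance for the parameters $\sigma^2+MG_0^2$ and $G^2-G_0^2$. Append two variables, and add to the $F_i$ linear functions of them whose slopes have norm $G_0$ and sum to zero. This leaves $F$ unchanged and gives the server no information. It raises both $\|\nabla F_i\|^2$ and $\|\nabla F_i-\nabla F\|^2$ by $G_0^2$, so Assumption 3.3 holds with the original parameters.

Fix $\delta\in(0,1/4)$ and put $\vartheta=(1-2\delta)^{-2}$. We will choose, in this order, a large integer $m$, small numbers $\gamma,\rho,\eta\in(0,1)$, and a large dimension $d$. None of these choices depends on the algorithm. Give round $J$ the design of round $J-1$.

**Step 1: the pieces.** Take $D=(J+1)Pm$ indices, divided into *layers* $s=0,\dots,J$. Layer $s$ consists of $P$ *groups* $(s,r)$ of $m$ indices each. For $j$ in group $(s,r)$, put
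$$z_j=\bar u_r^s/\sqrt m,\qquad z_{ij}=u_{ir}^s/\sqrt m,\qquad\underline z_{ij}=\underline u_{ir}^s/\sqrt m .$$
For $s<t$, define the capacity
$$b_r(s,t)=\vartheta m\frac I{1+I}+N,\qquad I=I_r^s(n(s,t)).$$

A set $A$ of indices is *$t$-admissible* if there is a path with $t_k=t$ such that $A$ lies in layers $t_0,\dots,t_{k-1}$ and has at most $b_r(t_l,t_{l+1})$ indices in each group $(t_l,r)$. A *piece* is a triple $\kappa=(t,A,\varsigma)$, where $A$ is $t$-admissible and $\varsigma\in\{\pm1\}^D$.

The slope $c_\kappa\in\mathbb R^D$ of a piece has entries $\varsigma_jz_j$ on $A$, entries $(1-\delta)\varsigma_jz_j$ on layer $t$, and zeros elsewhere. By (11),
$$\|c_\kappa\|^2\le2\vartheta\Delta+JN\varepsilon/m=:C^2 .$$

Let $U\in\mathbb R^{d\times D}$ be uniformly distributed among matrices with orthonormal columns $U_j$. Let the offsets $\omega_\kappa$ be independent and uniform on $[0,\gamma/2]$. With $y=U^\top w$, define the *scores*
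$$\phi_\kappa(w)=\langle c_\kappa,y\rangle-\gamma(t+|A|)-\omega_\kappa,\qquad\phi_\infty(w)=\tfrac14\|w\|^2-\varepsilon-1 .$$
Because the signs are free, the largest score of a piece lies between $-\gamma/2$ and $C\|w\|$. This has two consequences. First, $\|w\|^2/4\ge\varepsilon$ wherever $\phi_\infty$ is the largest score. Second, $\phi_\infty$ leads by more than $3$ when $\|w\|\ge R$, for a radius $R$ depending only on $C$ and $\varepsilon$.

**Step 2: the functions.** For a vector $\phi$ of scores, including $\phi_\infty$, let
$$\Phi(\phi)=\mathbb E\max_\kappa(\phi_\kappa+\rho Z_\kappa),$$
where the $Z_\kappa$ are independent with a smooth density supported in $[0,1]$. The function $\Phi$ is smooth, convex and nondecreasing. Its Hessian is bounded and its gradient is a probability vector. Put $\chi_\kappa(w)=\partial_\kappa\Phi(\phi(w))$.

Choose a smooth $\psi$ with $\psi(x)=x$ on $[-\eta,\eta]$, $0\le\psi'\le1$ and $|\psi|\le2\eta$. Define
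$$F(w)=\tfrac12\|w\|^2-\Phi(\phi(w)),$$
$$F_i(w)=F(w)-(1-\delta)\sum_{\kappa=(t,A,\varsigma)}\chi_\kappa(w)\sum_{j\in\text{layer }t}\varsigma_j(z_{ij}-z_j)\psi(y_j).$$
The $F_i$ average to $F$. Since $\Phi\circ\phi$ is convex, $F$ satisfies the descent inequality with $L=1$. Also $F(0)\le\gamma/2$ and $F\ge-C^2/2-\rho$. For large $m$ and small $\gamma,\rho$, the initial gap is therefore at most $(\vartheta+\delta)\Delta$.

For pieces $\kappa$, the functions $\chi_\kappa$ vanish outside the ball of radius $R$. Hence $\sum_{\kappa\ne\infty}\|\nabla\chi_\kappa\|\le\Lambda$ for some $\Lambda$ independent of $\eta,d,U,\omega$. For small $\eta$ this gives, everywhere,
$$\|\nabla F_i-\nabla F\|\le(1-\delta)G(1+2\eta\Lambda\sqrt D)\le G .$$

Call $w$ *clear* if one score, the *winner*, exceeds all others by more than $\rho$. Near a clear point, $\chi$ is the indicator of the winner. If the winner is $\infty$, all gradients equal $w/2$. If it is $\kappa=(t,A,\varsigma)$, then $\nabla F(w)=w-Uc_\kappa$ and
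$$\nabla F_i(w)=w-\sum_{j\in A}\varsigma_jz_jU_j-(1-\delta)\sum_{j\in\text{layer }t}\varsigma_j\big[z_j+\psi'(y_j)(z_{ij}-z_j)\big]U_j.\tag{12}$$

**Step 3: the noise.** Give each group an independent uniformly random order. Initially no index is *revealed*. Consider an arriving job of client $i$ at a clear point $w$ with winner $(t,A,\varsigma)$. For each group $(t,r)$ with $u^t_{ir}\ne0$ and with $H>0$ unrevealed indices, put
$$\iota=\vartheta(u_{ir}^t)^2/v_{ir}^t,\qquad f_\iota(H)=\frac H{1+\iota H/m},\qquad H'=\lfloor f_\iota(H)\rfloor<H,$$
where $f_\infty=0$. Reveal the next $H-H'$ indices of the group. Set $\xi_j=H/(H-H')$ on these indices and $\xi_j=0$ on the $H'$ that stay hidden. Set $\xi_j=1$ on all indices not assigned a value in this way. The job returns
$$g=\nabla F_i(w)-(1-\delta)\sum_{j\in\text{layer }t}(\xi_j-1)\varsigma_jz_{ij}U_j.\tag{13}$$

Given the past, $\mathbb E\xi_j=1$. In each treated group,
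$$\sum_j(\xi_j-1)^2=\frac{HH'}{H-H'}\le\frac m\iota .$$
So the squared norm of the noise is determined by the past and is at most $(1-2\delta)^2\sum_rv_{ir}^t$.

In three cases the job instead returns the exact gradient and reveals nothing: when this squared norm would exceed $\sigma^2+M\|\nabla F_i(w)\|^2$, when $w$ is not clear, and when the winner is $\infty$. Assumptions 3.2 and 3.3 thus hold for every $U,\omega$ and every algorithm.

The maps $f_\iota$ are nondecreasing and 1-Lipschitz, and $f_\iota\circ f_{\iota'}=f_{\iota+\iota'}$. After at most $N$ jobs with $\sum\iota\le\vartheta I$, a group therefore has at least $m/(1+\vartheta I)-N$ hidden indices. Its number of revealed indices is at most
$$\vartheta m\frac I{1+I}+N.\tag{14}$$

**Step 4: an idealized run.** Fix an algorithm and run it with the following modified responses. Let $\mathcal R_T$ be the set revealed by the end of round $T$. For a point $w$ chosen in round $T$, let $y^\circ$ be $U^\top w$ with its entries outside $\mathcal R_T$ set to zero. The output counts as a point chosen in round $J$.

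Define the winner as the largest score computed with $y^\circ$ in place of $y$, breaking ties by a fixed rule. If it is $\infty$, return $w/2$. Otherwise always return (13), with $y^\circ$ in place of $y$ in (12).

We prove the following by induction on $T$.

(a) $\mathcal R_T$ lies in the layers $s<T$ and has at most $b_r(s,T)$ indices in group $(s,r)$.

(b) If a point chosen in round $T$ has winner $(t,A,\varsigma)$, then $A\subseteq\mathcal R_T$, $t\le T$, and
$$\sum_{j\in\text{layer }t}|z_jy_j^\circ|\le\gamma(J+D+1)/\delta.\tag{15}$$

By (b) for earlier rounds, only jobs dispatched in round $s$ or later reveal indices of layer $s$. Client $i$ completes $n_i(s,T)$ such jobs by round $T$, and none if $s\ge T$. Thus (14) gives (a).

For (b), recall that any two offsets differ by at most $\gamma/2$.

- If $j\in A\setminus\mathcal R_T$, deleting $j$ from $A$ keeps the linear part of the score and lowers the penalty by $\gamma$. This contradicts maximality, so $A\subseteq\mathcal R_T$.
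- Suppose $t>T$. Keep the times of the path that are smaller than $T$ and append $T$. By (a), this path shows that $A$ is $T$-admissible. Since $y^\circ$ vanishes on layers $T$ and $t$, the piece $(T,A,\varsigma)$ has a larger score, a contradiction.
- If $t=T$, the left side of (15) is zero. If $t<T$, append $T$ to the path, add the indices of $\mathcal R_T$ in layer $t$ to $A$, and choose their signs so that $\varsigma_jz_jy_j^\circ\ge0$. By (a), this gives a piece. The linear part grows by at least $\delta$ times the left side of (15), while the penalty and offset grow by at most $\gamma(J+D+1)$. Maximality gives (15).

In an idealized response, the coefficient of a column that stays hidden is a multiple of $\xi_jz_{ij}=0$. Hence every response equals $w$ minus a combination of revealed columns, and the run depends on $U$ only through the columns revealed so far.

**Step 5: comparison with the real run.** Consider the $N$ job points and the output of the idealized run. We exclude two events.

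The first is that some point $w$ with $\|w\|\le R$, chosen in round $T$, has $|\langle U_j,w\rangle|>\eta$ for some $j\notin\mathcal R_T$. Fix the seed, the offsets and the orders. Which columns are revealed next depends only on those already revealed. Given the revealed columns, each hidden column is therefore uniform on the unit sphere of their orthogonal complement. By Markov's inequality, the event has probability at most
$$\frac{(N+1)DR^2}{\eta^2(d-D)} .$$

The second is that some winner leads by at most $3\rho$. Let $Y$ be the number of scores, and fix $U$, the seed and the orders. The run depends on $\omega$ only through its sequence of winners. So all pairs $(w,y^\circ)$ belong to a list of size at most $(N+1)Y^N$ that does not depend on $\omega$. At a fixed pair, two given scores lie within $3\rho$ of each other with probability at most $12\rho/\gamma$. The event thus has probability at most $12(N+1)Y^{N+2}\rho/\gamma$.

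Choose $\rho$ and $d$ so that both probabilities are at most $\delta$, and require $C\sqrt D\eta\le\rho$. Outside the two events, every point is clear and has the same winner under $y$ as under $y^\circ$. If this winner is a piece $(t,A,\varsigma)$, then also $\psi'(y_j)=\psi'(y_j^\circ)$ for all $j$.

Let $z_{\min}$ be the smallest nonzero number among all $|z_j|$ and $\underline z_{ij}$. By (15), for small $\gamma$ and $\eta$ we have $|y_j|\le\delta z_{\min}$ for every $j$ in layer $t$ with $z_j\ne0$. Note that $\underline z_{ij}\le|z_j|$. Taking components along the columns of layer $t$ gives
$$\|\nabla F(w)\|^2\ge(1-2\delta)^2\varepsilon,\qquad\|\nabla F_i(w)\|^2\ge(1-2\delta)^2\sum_r(\underline u_{ir}^t)^2 .$$

The second inequality shows that the variance test in Step 3 is passed. By induction over the jobs, the real and idealized runs coincide. The first inequality also holds when the winner is $\infty$, by Step 1. Therefore
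$$\mathbb E\|\nabla F(\hat w)\|^2\ge(1-2\delta)^3\varepsilon$$
on average over $U,\omega$, and hence for some fixed $U,\omega$.

Dividing all functions and responses by $\vartheta+\delta>1$ preserves the assumptions and reduces the gap to at most $\Delta$. Letting $\delta\to0$ gives $\mathcal E\ge\varepsilon$.

**Step 6: independent samples.** Apply the rule of Step 3 to all $m$ indices of each group, with $H=m$ and a new random order for every job. An index counts as revealed once it has been selected. Each response is now a function of $i$, $w$ and an independent sample. A job selects at most $m\iota+1$ indices of a group, so (14) is replaced by $\vartheta m\min\{1,I\}+N$. With this capacity, the rest of the proof is unchanged. ∎

*Proof of the lower bounds.* Fix $\varepsilon>0$ with $\varepsilon+W_0(\varepsilon)\le2L\Delta$. Let $\mathbf u^s$ attain the minimum in (3), so that
$$\Gamma(\mathbf u^s;n(s,t))\le W_s-W_t\qquad(t>s).$$
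If each $\mathbf u^s$ can be made into a design with $\widetilde\Gamma\le\Gamma$ on all windows starting at $s$, then (11) follows by telescoping.

**Part 1 ($\sigma=M=0$).** Here $\Gamma(\mathbf u^s;n(s,t))$ is the squared norm of the projection of $\bar u^s$ onto
$$\operatorname{span}\{u_i^s:n_i(s,t)>0\}.$$
These subspaces increase with $t$. Choose an orthonormal basis in which each of them is spanned by an initial segment, and take $v_{ir}=0$. Then $I_r=0$ for every basis vector outside the subspace, so $\widetilde\Gamma\le\Gamma$.

**Part 2 ($G=0$).** All $u_i$ are equal. Maximizing (2) gives, for $|n|>0$,
$$\Gamma=\frac{|n|\varepsilon^2}{(|n|+M)\varepsilon+\sigma^2}.\tag{16}$$
The one-dimensional design $u_{i1}=\sqrt\varepsilon$, $v_{i1}=\sigma^2+M\varepsilon$ has $\widetilde\Gamma=\Gamma$. This also covers $P=1$.

**Part 3.** Let $P\ge2$ and $T_0=0$. Let $T_{l+1}$ be the first $t\in(T_l,J]$ such that every profile of level $\varepsilon$ has $\Gamma(\mathbf u;n(T_l,t))\ge\varepsilon/2$. Suppose the construction stops at $T_k$, and put $T_{k+1}=J+1$. By (3), $W_0\ge k\varepsilon/2$, so
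$$(k+1)\varepsilon/2\le2L\Delta.\tag{17}$$

Fix $l\le k$ and put $n=n(T_l,T_{l+1}-1)$. Some profile of level $\varepsilon$ has $\Gamma(\mathbf u;n)<\varepsilon/2$. Let $a$ be optimal weights for it, and set
$$v_i=\sigma^2+M\|u_i\|^2,\qquad q=\bar u-\sum_ia_iu_i .$$
Optimality gives $\langle q,u_i\rangle=a_iv_i/n_i$ whenever $n_i>0$. Hence
$$\langle q,\bar u\rangle=\|q\|^2+\sum_{i:n_i>0}a_i^2v_i/n_i=\varepsilon-\Gamma>\varepsilon/2 ,$$
and in particular $q\ne0$.

Put $\theta_i=\langle q,u_i\rangle/\|q\|$, with mean $\bar\theta$, and $I=\sum_{i:n_i>0}n_i\theta_i^2/v_i$. The preceding identities give
$$\bar\theta=\|q\|(1+I),\qquad\bar\theta^2/(1+I)>\varepsilon/2 .$$
Since $\bar\theta^2\le\varepsilon$, it follows that $I<1$ and $I/\bar\theta^2\le1/\varepsilon$.

Assign to all rounds in the block $[T_l,T_{l+1})$ the one-dimensional profile $u_{i1}=\lambda\theta_i$, where $\lambda>0$ and $\lambda^2\bar\theta^2=\varepsilon'$. Let $I'$ be its information at the counts $n$.

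- If $M=0$, take $\varepsilon'=\varepsilon/3$ and $v_{i1}=\sigma^2$. Then $\lambda<1$ and $I'=\lambda^2I\le1/3$.
- In general, take $\varepsilon'=\varepsilon/12$, so that $\lambda^2\le1/6$. Take $G_0^2=G^2/2$ and $v_{i1}=\sigma^2+MG^2/2+M\lambda^2(\bar\theta-G)_+^2$. This is a design. Since
$$\|u_i\|\le\sqrt2\,\bar\theta+G\le\sqrt2(\bar\theta-G)_++(1+\sqrt2)G,$$
we get $\lambda^2\|u_i\|^2\le4\lambda^2(\bar\theta-G)_+^2+2G^2$. Thus $\lambda^2v_i\le4v_{i1}$ and $I'\le4I\le4$.

Along any path, the windows inside one block contribute at most $\varepsilon'I'$ in total. At most $k$ windows pass from one block to a later one, and each contributes at most $\varepsilon'$. The left side of (11), at level $\varepsilon'$, is therefore at most $\frac49(k+1)\varepsilon$ in the first case and $\frac5{12}(k+1)\varepsilon$ in the second. The same bounds hold with $\min\{1,I_r\}$ in place of $I_r/(1+I_r)$. By (17) and Lemma B.1, $\mathcal E\ge\varepsilon'$.

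Taking the supremum over $\varepsilon$ completes all three parts. ∎

## Appendix C: Proof of Corollary 5.2

By (16), recursion (3) is a maximization over paths, and $W_0$ is continuous and nondecreasing in $\varepsilon$. The first claim follows from Theorem 5.1.

For the cyclic schedule, put
$$c=P-K,\qquad S=\sigma^2/\varepsilon+M,\qquad Z=(\sqrt S+\sqrt c)^2 .$$
We have $|n(0,t)|=Kt$, and $|n(s,t)|=(K(t-s)-c)_+$ for $s\ge1$. Thus every path has $\sum_{l:m_l>0}(m_l+c)\le N+c$. A window gains $\varepsilon m_l/(m_l+S)$, which is at most $\varepsilon(m_l+c)/Z$.

Conversely, use $\lfloor J/h\rfloor$ windows of length $h$, where $\bar n=Kh-c$ lies in $(\sqrt{cS},\sqrt{cS}+K]$. Then $(\bar n+S)(\bar n+c)/\bar n\le Z+K$. The two estimates give
$$\frac{N\varepsilon}{Z+K}\le\varepsilon+W_0(\varepsilon)\le\varepsilon+\frac{(N+c)\varepsilon}Z .$$

Set $\varepsilon=\mathcal E$, so that the middle term equals $2L\Delta$. Then $\varepsilon\to0$ and $N\varepsilon=2L\Delta(Z+\mathcal O(1))$. Hence
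$$\varepsilon=\sigma\sqrt{2L\Delta/N}\,\big(1+\sqrt{c\varepsilon}/\sigma+\mathcal O(\varepsilon)\big).$$
Substituting this relation into its right side gives the expansion. ∎

## Appendix D: Proof of Theorem 5.3

**Upper bound.** Put $c=P-K$ and $n_0=\sqrt{\sigma^2/B+cM}$. Choose the integer $h$ so that $\bar n=Kh-c$ lies in $(n_0,n_0+K]$. Use $k=\lfloor J/h\rfloor$ windows of length $h$, with
$$a_i=\alpha\,n_i/|n|,\qquad\alpha=\bar n/(\bar n+M).$$
The server thus averages the fresh gradients and uses the learning rate $\alpha/L$. By (1), $|n|\ge\bar n$ in each window.

Let $z=\sum_in_i\|u_i\|^2/|n|$. Since $2\langle\bar u,u_i\rangle\ge\|\bar u\|^2+\|u_i\|^2-G^2$, Jensen's inequality gives
$$\ell\ge\alpha(\|\bar u\|^2-G^2+z)-\alpha^2z-\frac{\alpha^2(\sigma^2+Mz)}{\bar n}=\alpha(\|\bar u\|^2-G^2)-\frac{\alpha^2\sigma^2}{\bar n}.$$

Draw $l^*$ from $0,\dots,k$ with probabilities proportional to $\alpha,\dots,\alpha,1$. These weights sum to at least $\alpha J/h$. By Lemma A.1,
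$$\begin{aligned}
\mathbb E\|\nabla F(\hat w)\|^2-G^2&\le\frac{(2L\Delta-G^2)h}{\alpha J}+\frac{\alpha\sigma^2}{\bar n}\\
&\le B(\bar n+c+M)+\frac{BcM+\sigma^2}{\bar n}\\
&\le B(P+M)+2Bn_0 .
\end{aligned}$$
Finally $Bn_0\le\sigma\sqrt B+B\sqrt{PM}$, which gives (5).

**Lower bound.** Let $p\le P/2$ clients report, and let $x\in[G,\sqrt{2L\Delta}]$ solve
$$x(x-G)=\sigma\sqrt{(2L\Delta-x^2)/N}.$$
In every round, use the one-dimensional design with $v_{i1}=\sigma^2$, with $u_{i1}=x-G$ for the reporting clients and $u_{i1}=x+Gp/(P-p)$ for the others. Its level is $x^2$.

If $\sigma=0$, then $x=G$ and nothing is revealed. Otherwise a path reveals at most $x^2N(x-G)^2/\sigma^2=2L\Delta-x^2$. Lemma B.1 gives $\mathcal E\ge x^2$.

Put $X=x^2-G^2=2x(x-G)-(x-G)^2$. Then $X\le2\sigma\sqrt B$ and $x-G\le\sigma\sqrt B/G$. Also
$$x(x-G)=\sigma\sqrt{B-X/N}\ge\sigma\sqrt B-\frac{\sigma X}{N\sqrt B}\ge\sigma\sqrt B-\frac{2\sigma^2}N .$$
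Inserting the last two bounds into the expression for $X$ gives (6). ∎

## Appendix E: Proof of Theorem 5.5

**Upper bounds.** Fix $\delta\in(0,1)$ and use windows of length $h$. Call a window *good* if $n_i\ge(1-\delta)\pi_ih$ for all $i\le p$. By (7) and Markov's inequality, we can fix $h$ so that at least $k=\lceil(1-\delta)J/h\rceil$ windows are good for all large $J$.

In the first $k$ good windows, take $a_i=\alpha/p$ for $i\le p$, where $\alpha\le1$. In all other windows, take $a=0$. In a good window,
$$\sum_{i\le p}\frac1{p^2n_i}\le V:=\frac Q{(1-\delta)h},\qquad\text{and}\qquad\frac Vk\le\frac Q{(1-\delta)^2J}.$$

In case (i), put $v=\sigma^2+MG^2$. Since $\|u_i\|^2\le(1+\delta)G^2+(1+1/\delta)\|\bar u\|^2$, each of the $k$ used windows has
$$\ell\ge(2\alpha-C_1\alpha^2)\|\bar u\|^2-(1+\delta)\alpha^2vV,\qquad C_1=1+MV(1+1/\delta).$$
Take $\alpha=\sqrt{2L\Delta/(kvV)}$, which tends to zero, and output the starting point of a uniformly chosen used window. Lemma A.1 bounds the error by $(1+\delta/2+o(1))\sqrt{2L\Delta vV/k}$.

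In case (ii), the deviations $u_i-\bar u$ sum to zero. So the mean of $u_1,\dots,u_p$ lies within $\beta G$ of $\bar u$, and each used window has
$$\ell\ge\alpha(\|\bar u\|^2-\beta^2G^2)-\alpha^2\sigma^2V .$$
Give output weight $\alpha$ to the starting point of each used window and weight $1$ to the final point. By Lemma A.1, the error exceeds $\beta^2G^2$ by at most
$$\frac{2L\Delta-\beta^2G^2}{k\alpha}+\alpha\sigma^2V .$$
For large $J$ the minimizing $\alpha$ is at most $1$, and the minimum is $2\sigma\sqrt{(2L\Delta-\beta^2G^2)V/k}$. Letting $\delta\to0$ proves both upper bounds.

**Lower bounds.** Let $n_i=n_i(0,J)$. In each window at most one report of client $i$ is not fresh, so (7) implies $n_i/J\to\pi_i$. Hence
$$V_J:=\sum_{i\le p}\frac1{p^2n_i}\sim\frac QJ .$$
Take any $G_0\in[0,G)$ in case (i) and $G_0=0$ in case (ii), and put $v=\sigma^2+MG_0^2$. Let $x>\beta G$ solve
$$x(x-\beta G)=\sqrt{(2L\Delta-x^2)\,vV_J},$$
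so that $x\to\beta G$. In every round use $v_{i1}=v$ and
$$u_{i1}=\frac{x-\beta G}{p\,n_iV_J}\quad(i\le p),\qquad u_{i1}=x+G\quad(i>p).$$

The mean of these numbers is $x$. For $i\le p$ we have $0\le u_{i1}\le p(x-\beta G)$, so
$$|u_{i1}-x|\to\beta G<\sqrt{G^2-G_0^2}.$$
For large $J$ this is therefore a design of level $x^2$. Along any path it reveals at most
$$x^2\sum_{i\le p}\frac{n_iu_{i1}^2}v=\frac{x^2(x-\beta G)^2}{vV_J}=2L\Delta-x^2 .$$

Lemma B.1 gives $\mathcal E\ge x^2$. In case (i), $x^2\sim\sqrt{2L\Delta vQ/J}$, and we let $G_0\uparrow G$. In case (ii),
$$x^2-\beta^2G^2\sim2x(x-\beta G)\sim2\sigma\sqrt{(2L\Delta-\beta^2G^2)Q/J}.\qquad∎$$
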